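# VISCOSITY SCHEMES FOR EQUILIBRIUM PROBLEMS AND NONEXPANSIVE MAPPINGS WITH IRREGULAR WEIGHTS AND VANISHING RESOLVENT PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of He and Gu for a monotone equilibrium problem and a nonexpansive mapping that have a common solution. The weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and the resolvent parameters $r_n$ may tend to zero. Strong convergence is proved under a condition on moving averages of the weights, which is sharp in the following sense. Let $r_n\le1$ and $r_{n+1}/r_n=1+O(1/n)$, and let $\beta_n,\varepsilon_n$ be doubling null sequences in $(0,1]$ with $\inf n\beta_n>0$. In an infinite-dimensional Hilbert space, the scheme converges to the viscosity solution for all problems and all weights whose partial sums stay within $\varepsilon_n$ of those of $\beta_n$ if and only if $\beta_n+\varepsilon_n\sqrt{\beta_n}=o(r_n^2)$. In finite dimension at least two, the second term is absent. For arbitrary $r_n>0$, we also obtain necessary and sufficient conditions in these finite-dimensional spaces and, in every nonzero Hilbert space, for a class of bifunctions that includes convex minimization.

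*Mathematics Subject Classification.* 47H09; 47H10; 47J25.

*Key words and phrases.* Viscosity iteration; equilibrium problem; nonexpansive mapping; vanishing resolvent parameters.

## 1. INTRODUCTION

Throughout, $H$ denotes a real Hilbert space and $K\subset H$ a nonempty closed convex set. A mapping is *nonexpansive* if it is $1$-Lipschitzian, and a *contraction* if it is $\kappa$-Lipschitzian for some $\kappa<1$. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$. The solutions of the equilibrium problem for $F\colon K\times K\to\mathbf R$ form the set
$$EP(F)=\{x\in K: F(x,y)\ge0\ \text{ for all } y\in K\}.$$
The schemes below look for a point of $\Omega=\operatorname{Fix}(T)\cap EP(F)$. Each step starts by computing $u_n\in K$ from
$$F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in K.\tag{1.1}$$

For a nonexpansive $T$ and a contraction $f$, Takahashi and Takahashi [10] considered
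$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tu_n.\tag{1.2}$$
They proved strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf r_n>0$, and both sequences have bounded variation.

He and Gu [7] added a relaxation and a Lipschitzian perturbation, obtaining the scheme (1.5) below. Their main result, [7, Theorem 3.1], needs no regularity of $\{\alpha_n\}$. It does require $\liminf r_n>0$, $|r_{n+1}-r_n|\to0$ and $\sum\lambda_n<\infty$.

The closest earlier work known to us is that of Sulaver [9], who allows $r_n\to0$ in (1.2) when $T$ is strongly quasi-nonexpansive and $I-T$ is demiclosed at zero. The hypothesis there is
$$\sum_{\{n:\ \alpha_n\ge\zeta r_n^m\}}\alpha_n<\infty\quad\text{for every }\zeta>0,\tag{1.3}$$
with $m=2$ in general and $m=1$ under condition (A5) of Section 2. Both exponents are shown in [9] to be sharp for power sequences.

Condition (1.3) compares single weights with $r_n^m$. It is therefore restrictive for irregular weights, for instance when $f$ is applied only occasionally. Our aim is to determine how much irregularity the scheme of He and Gu tolerates.

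An *interval* will mean a finite set of consecutive positive integers. Put
$$\tau_n=\min\{r_n,1\},\qquad \omega_n=|r_{n+1}/r_n-1|,\qquad \alpha(E)=\sum_{k\in E}\alpha_k.$$
Call a set $E$ of indices *negligible* if
$$\lim_{n\to\infty}\ \sup\{\alpha(E\cap I): I\subset[n,\infty)\text{ an interval},\ \alpha(I)\le1\}=0.$$
Sets of finite weight are negligible, and so are finite unions of negligible sets. For integers $1\le\ell\le\sqrt n$, let
$$W_{n,\ell}=\{k:n-\ell^2<k<n+\ell\},\qquad V_{n,\ell}=\Big(\sum_{k,\,k+1\in W_{n,\ell}}\omega_k^2\Big)^{1/2},$$
and define
$$\theta_n=\min_{1\le\ell\le\sqrt n}\left\{\frac{\alpha([n,n+\ell))}{\ell\,\tau_n^2}+\alpha(W_{n,\ell})+\ell\,V_{n,\ell}\right\}.\tag{1.4}$$

**Algorithm 1.1** (the scheme of [7]). Fix $\sigma\in(0,1)$, $\mu>0$, $\{\alpha_n\},\{\lambda_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$. Starting from $x_1\in H$, define $u_n$ by (1.1) and set
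$$\begin{aligned}y_n&=(1-\sigma)x_n+\sigma Tu_n-\alpha_n\lambda_{n+1}\mu G(Tu_n),\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{aligned}\tag{1.5}$$
where $G\colon K\to H$ is $L$-Lipschitzian. We use the following conditions, with $m=1$ or $2$:

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $\{n:\theta_n\ge\zeta\}$ is negligible for every $\zeta>0$;

(C3) $\lambda_n\to0$;

(D$_m$) $\displaystyle\lim_{n\to\infty}\sup\Big\{\alpha(I): I\subset[n,\infty)\text{ an interval},\ \sum_{k\in I}\tau_k^m\le1\Big\}=0$.

*Remark 1.1.* Theorem 3.1 proves strong convergence under (C1)–(C3). The choice $\ell=1$ gives $\theta_n\le2\alpha_n/\tau_n^2$. Hence, under (C1), condition (C2) follows from $\liminf r_n>0$, and also from (1.3) with $m=2$. In particular, [7, Theorem 3.1] is a special case. The passage from $\sum\lambda_n<\infty$ to (C3) is routine, and the gain comes from large $\ell$.

*Remark 1.2.* Under (C1) and (C3), Theorems 3.2 and 3.3 show that (D$_2$) is the exact condition in finite dimension at least two, and that (D$_1$) is the exact condition for bifunctions satisfying (A5). For general monotone bifunctions in infinite dimension, Theorem 3.4 exhibits a further obstruction. It leads to the criterion stated in the abstract, which is Theorem 3.5.

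For example, take $r_n=n^{-b}$ and the weights of Corollary 3.6 with $a=1$ and $c=3/4$. Condition (1.3) with $m=2$ requires $b<1/8$. The exact range is $b<3/8$ in infinite dimension and $b<1/2$ in the plane.

## 2. PRELIMINARIES

Weak and strong convergence are written $\rightharpoonup$ and $\to$. The bifunction is subject to the usual assumptions, for all $x,y,z\in K$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([2, 4]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in K$ such that $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in K$. The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=EP(F)$.*

**Lemma 2.2** (see [6]). *Let $C\subset H$ be closed and convex, and let $S\colon C\to H$ be nonexpansive. Then $\operatorname{Fix}(S)$ is closed and convex. If $z_j\in C$, $z_j\rightharpoonup z$ and $z_j-Sz_j\to0$, then $Sz=z$.*

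**Lemma 2.3** (Kirszbraun–Valentine [11]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

By a *problem in $H$* we mean data $(K,F,T,f,G)$ in which $F$ satisfies (A1)–(A4), $T\colon K\to K$ is nonexpansive, $\Omega\ne\emptyset$, $f\colon H\to H$ is a contraction with constant $\kappa$, and $G\colon K\to H$ is Lipschitzian. Let $P_\Omega$ be the metric projection onto $\Omega$. The *viscosity solution* is the unique point $p=P_\Omega f(p)$. It satisfies
$$\langle f(p)-p,z-p\rangle\le0,\quad\forall z\in\Omega.\tag{2.1}$$
We say that Algorithm 1.1 *solves* the problem if $x_n\to p$ for every $x_1$. In that case $u_n\to p$ too, since $\|u_n-p\|\le\|x_n-p\|$.

The next condition is taken from [9] and is used only in Theorem 3.3.

(A5) If $z_j\in K$, $z_j\rightharpoonup z$ and $F(z_j,p)\to0$, then $z\in EP(F)$.

It holds when $F(x,y)=g(y)-g(x)$ with $g$ convex and lower semicontinuous, for cocoercive variational inequalities, and for strongly monotone $F$; see [9, Corollary 3.2].

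Put $c_0=\sigma(1-\sigma)$, $U_n=(1-\sigma)I+\sigma TT_{r_n}$, and
$$R_n(x)=\|x-T_{r_n}x\|^2+\|x-TT_{r_n}x\|^2,\qquad \operatorname{res}(x)=\|x-T_1x\|+\|x-TT_1x\|.$$
Each $U_n$ is nonexpansive and fixes the points of $\Omega$. The function $\operatorname{res}$ is $4$-Lipschitzian. Applying Lemma 2.2 to $T_1$ and to $T$ gives
$$z_j\rightharpoonup z,\quad \operatorname{res}(z_j)\to0\quad\Longrightarrow\quad z\in\Omega.\tag{2.2}$$

The following estimates are standard.

**Lemma 2.4.** *For $x\in H$, $z\in\operatorname{Fix}(T)$ and $r,s>0$,*
$$\|T_sx-T_rx\|\le|s/r-1|\,\|x-T_rx\|,\tag{2.3}$$
$$\tau_n^2\operatorname{res}(x)^2\le10R_n(x),\tag{2.4}$$
$$\|U_nx-z\|^2\le\|x-z\|^2-c_0R_n(x)+2\sigma r_nF(T_{r_n}x,z).\tag{2.5}$$
*The last term of (2.5) is nonpositive when $z\in\Omega$.*

*Proof.* Let $u=T_rx$ and $w=T_sx$. Test the defining inequality of each point with the other, add, and use (A2). This gives $\|u-w\|^2\le(1-s/r)\langle u-w,u-x\rangle$, and hence (2.3).

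Now let $r=r_n$. By (2.3), $\|T_1x-u\|\le\|x-u\|/\tau_n$. Thus $\tau_n\operatorname{res}(x)\le3\|x-u\|+\|x-Tu\|$, which implies (2.4).

Testing the inequality for $u$ with $z$ gives
$$\|Tu-z\|^2\le\|u-z\|^2\le\|x-z\|^2-\|x-u\|^2+2r_nF(u,z).$$
Substitution into
$$\|U_nx-z\|^2=(1-\sigma)\|x-z\|^2+\sigma\|Tu-z\|^2-c_0\|x-Tu\|^2$$
proves (2.5). Finally, $F(u,z)\le-F(z,u)\le0$ for $z\in\Omega$. □

In Lemmas 2.5–2.7, the sequence $\{x_n\}$ is generated by Algorithm 1.1 for a given problem, and (C1) and (C3) hold. We write
$$\rho_n=R_n(x_n),\qquad B_\delta=\{n:\langle f(p)-p,x_n-p\rangle\ge\delta\}.$$

**Lemma 2.5.** *There is $M>0$ such that $\|x_n-p\|\le M$ and $\|x_{n+1}-U_nx_n\|\le M\alpha_n$ for all $n$. For each $z\in\operatorname{Fix}(T)$ there is $M_z$ such that*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c_0\rho_n+2\sigma r_nF(u_n,z)+M_z\alpha_n.\tag{2.6}$$
*Moreover, there is $M_1$ such that*
$$\sum_{k\in I}\rho_k\le M_1\quad\text{for every interval $I$ with }\alpha(I)\le2.\tag{2.7}$$

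*Proof.* We have $\|G(Tu_n)\|\le\|Gp\|+L\|x_n-p\|$. For large $n$ we also have $\mu L\lambda_{n+1}\le(1-\kappa)/2$, and then
$$\|x_{n+1}-p\|\le\Big(1-\frac{1-\kappa}2\alpha_n\Big)\|x_n-p\|+\alpha_n\big(\|f(p)-p\|+\mu\|Gp\|\big).$$
So $\{x_n\}$ is bounded, and $\xi_n:=(1-\alpha_n)\lambda_{n+1}\mu G(Tu_n)\to0$. The identity
$$x_{n+1}-U_nx_n=\alpha_n(f(x_n)-U_nx_n-\xi_n)$$
gives the second bound. Together with (2.5), it yields (2.6). Summing (2.6) with $z=p$ gives (2.7). □

The next lemma rests on a block version of Xu's lemma on real sequences [12].

**Lemma 2.6.** *If $B_\delta$ is negligible for every $\delta>0$, then $x_n\to p$.*

*Proof.* Put $a_n=\|x_n-p\|^2$ and $\vartheta=1-\kappa^2$, and write
$$x_{n+1}-p=\big[(1-\alpha_n)(U_nx_n-p)+\alpha_n(f(x_n)-f(p))\big]+\alpha_n(f(p)-p-\xi_n).$$
The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ and convexity give
$$a_{n+1}\le(1-\vartheta\alpha_n)a_n+\alpha_nb_n,\qquad b_n=2\langle f(p)-p-\xi_n,x_{n+1}-p\rangle.$$
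The sequence $\{b_n\}$ is bounded.

By (2.7) and $\alpha_n\to0$, the set $\{n:\rho_n\ge\eta\}$ is negligible for each $\eta>0$. Also $\|x_{n+1}-x_n\|\le\sqrt{\rho_n}+M\alpha_n$. The hypothesis therefore shows that $E=\{n:b_n>\vartheta\delta\}$ is negligible for each $\delta>0$. The numbers $a_n'=\max\{a_n-\delta,0\}$ satisfy
$$a'_{n+1}\le(1-\vartheta\alpha_n)a'_n+C\alpha_n\mathbf 1_E(n)$$
for some constant $C$.

Divide a tail of the integers into intervals $I_i=[n_i,n_{i+1})$ with $1/2\le\alpha(I_i)\le1$. Then $\alpha(E\cap I_i)\to0$, and
$$a'_{n_{i+1}}\le e^{-\vartheta/2}a'_{n_i}+C\alpha(E\cap I_i),\qquad \max_{n\in I_i}a_n'\le a'_{n_i}+C\alpha(E\cap I_i).$$
Hence $a_n'\to0$. Since $\delta$ is arbitrary, $a_n\to0$. □

A nonincreasing, square-summable residual is $O(n^{-1/2})$. This classical observation (compare [3]) has the following perturbed form.

**Lemma 2.7.** *For $1\le\ell\le\sqrt n$ and $0\le j<\ell$,*
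$$\|x_{n+j}-x_n\|\le\frac M{\sqrt{c_0}}\Big(\frac1\ell+V_{n,\ell}\Big)j+2M\alpha(W_{n,\ell}).$$

*Proof.* Let $m=n-\ell^2+1$, $z_m=x_m$ and $z_{k+1}=U_kz_k$. By Lemma 2.5 and nonexpansiveness,
$$\|x_k-z_k\|\le M\alpha(W_{n,\ell}),\qquad k\in W_{n,\ell}.$$
Put $g_k=\|z_k-TT_{r_k}z_k\|$ and $e_k=\|z_k-T_{r_k}z_k\|$. By (2.5), $\sum_{k\ge m}(g_k^2+e_k^2)\le M^2/c_0$. So one of the $\ell^2$ indices $i\in[m,n]$ satisfies $g_i\le M/(\ell\sqrt{c_0})$. By (2.3),
$$\begin{aligned}g_{k+1}&\le\|z_{k+1}-TT_{r_k}z_k\|+\|T_{r_k}z_k-T_{r_{k+1}}z_k\|+\|z_k-z_{k+1}\|\\&\le(1-\sigma)g_k+\omega_ke_k+\sigma g_k=g_k+\omega_ke_k.\end{aligned}$$
Summing from $i$ and using the Cauchy–Schwarz inequality, we get
$$g_k\le \frac{M}{\sqrt{c_0}}\Big(\frac1\ell+V_{n,\ell}\Big),\qquad n\le k<n+\ell.$$
Since $\|z_{k+1}-z_k\|\le g_k$, the assertion follows. □

The last lemma supplies the curve used in our counterexample.

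**Lemma 2.8.** *Let $D$ be a positive integer, let $\ell\in[1,D]$ be real, and let $d$ be a unit vector of a separable infinite-dimensional real Hilbert space $X$. There is a smooth $D$-periodic curve $h\colon\mathbf R\to X$ with $h(0)=d$ and $\langle h(t),h(s)\rangle=\varphi(t-s)$, where*
$$\varphi>0,\qquad|\varphi'|\le\frac{2\pi}\ell\varphi,\qquad\|h''\|\le\frac{200}{\ell^2},\qquad\sum_{t=0}^{D-1}\varphi(t)\le2\ell.$$

*Proof.* Let $q=1-\ell/D$. In the space of square-summable complex sequences, regarded as a real Hilbert space, put
$$h(t)=\sqrt{1-q}\,\big(q^{m/2}e^{2\pi imt/D}\big)_{m\ge0}.$$
Identify this space with $X$ by a linear isometry taking $h(0)$ to $d$. With $w=1-qe^{2\pi it/D}$, we have
$$\varphi(t)=(1-q)\operatorname{Re}\frac1w\ge\frac{(1-q)^2}{|w|^2},\qquad|\varphi'(t)|\le\frac{2\pi(1-q)}{D|w|^2}.$$
This proves the first two claims. The third follows from $\sum m^4q^m\le24(1-q)^{-5}$ and $4\pi^2\sqrt{24}<200$. Finally, $\sum_{t=0}^{D-1}\varphi(t)=\ell/(1-q^D)$, and $q^D\le e^{-\ell}<1/2$. □

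## 3. MAIN RESULTS

We begin with the convergence theorems and then turn to the obstruction in infinite dimension.

**Theorem 3.1.** *Let $H$ be a real Hilbert space and assume (C1)–(C3). Then, for every problem in $H$ and every $x_1\in H$, the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 1.1 converge strongly to $p=P_\Omega f(p)$.*

*Proof.* Fix $\delta>0$. By Lemma 2.6, it suffices to prove that $B_\delta$ is negligible.

First, there is $\eta>0$ such that $\operatorname{res}(x_n)\ge\eta$ for all $n\in B_\delta$. Otherwise, weak compactness and (2.2) would give $z\in\Omega$ with $\langle f(p)-p,z-p\rangle\ge\delta$, contrary to (2.1).

Second, we show that a large residual persists. Put
$$c=\min\Big\{\frac14,\frac{\eta\sqrt{c_0}}{32M}\Big\},\qquad\text{and let}\quad 0<\zeta\le\min\Big\{1,\frac\eta{32M}\Big\}.$$
Suppose that $n\in B_\delta$ and $\theta_n<\zeta$. Let $\ell$ attain the minimum in (1.4), and put $J_n=[n,n+\ell)$. Then $V_{n,\ell}\le1/\ell$ and $\alpha(W_{n,\ell})\le\zeta$.

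For $0\le j\le c\ell$, Lemma 2.7 gives $\|x_{n+j}-x_n\|\le\eta/8$, so $\operatorname{res}(x_{n+j})\ge\eta/2$. For the same $j$,
$$\sum_{k=n}^{n+j-1}\omega_k\le\sqrt j\,V_{n,\ell}\le\frac12.$$
Hence $r_{n+j}\ge r_n/2$ and $\tau_{n+j}\ge\tau_n/2$. There are at least $c\ell$ such integers $j$, so (2.4) yields
$$\sum_{k\in J_n}\rho_k\ge\frac{c\eta^2}{160}\,\ell\tau_n^2.$$
It follows that
$$\alpha(J_n)\le\zeta\ell\tau_n^2\le\frac{160\zeta}{c\eta^2}\sum_{k\in J_n}\rho_k.\tag{3.1}$$

Third, let $I$ be an interval with $\alpha(I)\le1$. Cover $\{n\in B_\delta\cap I:\theta_n<\zeta\}$ by intervals $J_n$, each time starting at the least index not yet covered. These intervals are disjoint, and only the last can extend beyond $I$. They therefore lie in an interval of weight at most $1+\zeta\le2$. By (3.1) and (2.7),
$$\alpha(B_\delta\cap I)\le\frac{160M_1}{c\eta^2}\,\zeta+\alpha(\{n\in I:\theta_n\ge\zeta\}).$$
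By (C2), the last term tends to zero uniformly as $\min I\to\infty$. Letting $\zeta\to0$ shows that $B_\delta$ is negligible. □

An interval with $\sum\tau_k^m\le S$ splits into at most $2S+1$ intervals on each of which this sum is at most $1$. So the bound $1$ in (D$_m$) may be replaced by any larger constant. The necessity parts of the next two theorems use the test problems of [9, Examples 5.2 and 5.3].

**Theorem 3.2.** *Assume (C1) and (C3).*

(i) *If $\dim H<\infty$ and (D$_2$) holds, then Algorithm 1.1 solves every problem in $H$.*

(ii) *If $2\le\dim H\le\infty$ and Algorithm 1.1 solves every problem in $H$, then (D$_2$) holds.*

*Proof.* (i) Conditions (C1) and (D$_2$) imply $\sum\tau_n^2=\infty$. Fix $\delta>0$. By compactness and (2.2), there is $\eta>0$ such that $\operatorname{res}(x_k)\le\eta$ implies $\operatorname{dist}(x_k,\Omega)\le\delta$.

Take $S>10M_1/\eta^2$. For large $n$, choose $m<n$ with $S\le\sum_{k=m}^{n-1}\tau_k^2\le S+1$. As $n\to\infty$, we have $m\to\infty$ and hence $\alpha([m,n))\to0$. By (2.4) and (2.7), some $k\in[m,n)$ has $\operatorname{res}(x_k)\le\eta$. Lemma 2.5 then gives
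$$\operatorname{dist}(x_n,\Omega)\le\delta+M\alpha([m,n)).$$
Thus $\operatorname{dist}(x_n,\Omega)\to0$. By (2.1) every $B_\delta$ is finite, and Lemma 2.6 applies.

(ii) Identify a plane in $H$ with $\mathbf C$, and let $P$ be the orthogonal projection onto it. Take
$$K=H,\qquad F(x,y)=\langle-iPx,y-x\rangle,\qquad f\equiv1\in\mathbf C,\qquad G=0.\tag{3.2}$$
Then (A1)–(A4) hold, $EP(F)=\ker P$, and
$$T_rx=x-Px+\frac{1+ir}{1+r^2}Px.\tag{3.3}$$
Let $T$ be the orthogonal projection onto the real axis of $\mathbf C$, and let $x_1=0$. Then $p=0$, the iterates are nonnegative real numbers, and
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\sigma\gamma_n)x_n,\tag{3.4}$$
where $\gamma_n=r_n^2/(1+r_n^2)\le\tau_n^2$. If $I=[n,m)$ and $\sum_I\gamma_k\le1$, then $\prod_I(1-\sigma\gamma_k)\ge1-\sigma$. Therefore
$$x_m\ge(1-\sigma)\Big(1-\prod_{k\in I}(1-\alpha_k)\Big)\ge(1-\sigma)\big(1-e^{-\alpha(I)}\big).$$
So $x_n\to0$ forces (D$_2$). □

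**Theorem 3.3.** *Let $H\ne\{0\}$ have any dimension, and assume (C1) and (C3). Algorithm 1.1 solves every problem in $H$ that satisfies (A5) if and only if (D$_1$) holds.*

*Proof.* For necessity, take $K=H$, $F(x,y)=(\|y\|^2-\|x\|^2)/2$, $T=I$, $G=0$ and $x_1=0$, and let $f$ be constantly equal to a unit vector. The coordinate along that vector obeys (3.4) with $\gamma_n=r_n/(1+r_n)\le\tau_n$. The preceding argument gives (D$_1$).

For sufficiency, fix $\delta>0$ and put $g_k=-F(u_k,p)\ge0$. We show that $B_\delta$ is negligible, by comparing distances to two weak cluster points in the manner of Opial [8].

First, let $\mathcal B$ be the closed ball of radius $M$ about $p$, and let
$$Z=\{z\in\operatorname{Fix}(T)\cap\mathcal B:\langle f(p)-p,z-p\rangle\ge\delta\}.$$
The sets $Z$ and $\Omega\cap\mathcal B$ are weakly compact, and they are disjoint by (2.1). Each pair $(z,q)$ in their product lies in the weakly open set
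$$O_{z,q}=\{(x,y):2\langle x-y,z-q\rangle>\|z-q\|^2\}.$$
Choose a finite subcover $O_{z_i,q_i}$, $1\le i\le N$, with $N=0$ if $Z=\emptyset$. There is $\eta>0$ such that
$$n\in B_\delta,\quad\rho_n<\eta,\quad\rho_k+g_k<\eta\quad\Longrightarrow\quad(x_n,x_k)\in\bigcup_iO_{z_i,q_i}.\tag{3.5}$$
Indeed, pairs violating (3.5) with $\eta\to0$ would have a weak subsequential limit outside this open union. By Lemma 2.2 and (A5), that limit would belong to $Z\times(\Omega\cap\mathcal B)$, a contradiction.

Second, choose $c>0$ with $\|z_i-q_i\|^2\ge c$ for all $i$. By (A4), each $F(z_i,\cdot)$ is bounded below on bounded subsets of $K$. In view of (A2), we can choose $s\in(0,1)$ with
$$2sF(u_k,z_i)\le c/2\quad\text{for all } i,k.$$
For $n\in B_\delta$, let $J_n=[n,m]$, where $m$ is the least index with $\sum_{k=n}^m\tau_k\ge s$. It exists because (C1) and (D$_1$) imply $\sum\tau_k=\infty$. We have $\sum_{k=n}^{m-1}r_k<s$, and $\alpha(J_n)\to0$ by (D$_1$). Put
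$$\Gamma(x)=\|x-p\|^2+\sum_{i=1}^N\|x-q_i\|^2.$$
By (2.6), each summand increases by at most $O(\alpha_k)$ at step $k$. We claim that, for some $c'>0$ and all large $n\in B_\delta$,
$$\Gamma(x_{m+1})\le\Gamma(x_n)-c'.\tag{3.6}$$

Suppose that $\rho_n\ge\eta$, or that $\rho_k+g_k\ge\eta$ for all $k\in J_n$. Then
$$\sum_{k\in J_n}(c_0\rho_k+2\sigma r_kg_k)\ge c_0\eta s,$$
and (3.6) follows from (2.6) with $z=p$.

In the remaining case, (3.5) provides $k\in J_n$ and $i$ with $2\langle x_n-x_k,z_i-q_i\rangle>c$. Applying (2.6) with $z=z_i$, we obtain
$$\begin{aligned}\|x_k-q_i\|^2-\|x_n-q_i\|^2&=\|x_k-z_i\|^2-\|x_n-z_i\|^2-2\langle x_n-x_k,z_i-q_i\rangle\\&\le c/2+M_{z_i}\alpha(J_n)-c.\end{aligned}$$
This again gives (3.6).

Third, let $I$ be an interval with $\alpha(I)\le1$ and $\min I$ large. Cover $B_\delta\cap I$ by disjoint intervals $J_n$, as in Theorem 3.1. The sequence $\Gamma(x_k)$ is bounded, and its total increase in the gaps between these intervals is $O(\alpha(I))$. By (3.6), the number of intervals is bounded independently of $I$. Their weights tend to zero as $\min I\to\infty$. Hence $B_\delta$ is negligible, and Lemma 2.6 applies. □

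We now show that periodically concentrated weights can destroy convergence in infinite dimension. The mapping we construct moves the iterates slowly around closed curves that pass close to the direction of $f$ whenever a weight is applied. Prescribing an orbit and extending by Lemma 2.3 is a device that goes back to Genel and Lindenstrauss [5]; see also [1] for a recent counterexample built on a slowly varying mesh.

**Theorem 3.4.** *Let $\dim H=\infty$. Let $I_j=[n_j,n_j+N_jD_j)$, $j\ge1$, be disjoint intervals, where $N_j,D_j$ are positive integers, and let $\ell_j\in[1,D_j]$ be real. Write $\underline r_j$ and $\overline r_j$ for the minimum and maximum of $r_k$ on $I_j$. Suppose that*

(a) *$\alpha(I_j)\le1$, $\inf_j\alpha(I_j)>0$, and $\alpha_k=0$ for $k\in I_j$ unless $D_j$ divides $k+1-n_j$;*

(b) *$\overline r_j\to0$ and $\ell_j\underline r_j\to\infty$;*

(c) *$2N_j\ell_j\overline r_j^{\,2}+100N_jD_j/(\sigma\ell_j^2)\le1/4$.*

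*Then there is a nonexpansive $T\colon H\to H$ which, together with (3.2), forms a problem such that $x_n\not\to p$ for every choice of $x_1$.*

*Proof.* By (b), we may pass to a subsequence and renumber it so that
$$\overline r_j\le1,\qquad\frac{2\pi}{\sigma\ell_j}\le2^{-j-4}\underline r_j,\qquad\overline r_l\le2^{-j-4}\underline r_j\quad(l>j).\tag{3.7}$$

First, we prescribe some values of $T$. Choose mutually orthogonal, closed, separable, infinite-dimensional subspaces $X_j\subset\ker P$, and let $d_j=e^{i2^{-j}}\in\mathbf C$. Lemma 2.8, with parameters $D_j$ and $\ell_j$, gives a curve $h_j$ in $\mathbf Rd_j\oplus X_j$ with $h_j(0)=d_j$. Note that $Ph_j(t)=\varphi_j(t)d_j$.

Fix $j$ and put $t_*=N_jD_j$. Define
$$s_0=0,\qquad s_{t+1}=\alpha_{n_j+t}+(1-\alpha_{n_j+t})s_t,\qquad z_t=s_th_j(t).$$
The numbers $s_t$ are nondecreasing and lie in $[0,1]$. For $0\le t<t_*$, put
$$\phi_t=s_t\varphi_j(t),\qquad v_t=z_t+ir_{n_j+t}\phi_td_j,\qquad w_t=s_th_j(t+1/\sigma).$$
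We require $Tv_t=w_t$ for all these $t$ and all $j$.

Second, we check that any two prescribed pairs $(v,w)$ and $(v',w')$ satisfy
$$\|w-w'\|\le\|v-v'\|.\tag{3.8}$$
Suppose that they belong to the same $j$. Since $\langle h_j(t),h_j(s)\rangle$ depends only on $t-s$, and $id_j$ is orthogonal to $\mathbf Rd_j\oplus X_j$, we have
$$\|w_t-w_{t'}\|=\|z_t-z_{t'}\|\le\|v_t-v_{t'}\|.$$

Suppose next that they belong to indices $j<l$, with associated numbers $r,\phi$ and $r',\phi'$. Since $\|w\|\le\|v\|$ and $\|w'\|\le\|v'\|$, it suffices to prove $\langle w,w'\rangle\ge\langle v,v'\rangle$. Only the components in $\mathbf C$ contribute to these inner products. Put
$$\Delta=2^{-j}-2^{-l}\in[2^{-j-1},1/2],\qquad\nu=2^{-j-4}r.$$
By (3.7), $rr'\le r'\le\nu$ and $(r-r')\tan\Delta\ge4\nu$. Hence
$$\langle v,v'\rangle=\phi\phi'\big[(1+rr')\cos\Delta-(r-r')\sin\Delta\big]\le(1-3\nu)\phi\phi'\cos\Delta.$$
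By (3.7) and the bound on $|\varphi'|$ in Lemma 2.8, both curves satisfy $\varphi(t+1/\sigma)\ge e^{-\nu}\varphi(t)$. Therefore
$$\langle w,w'\rangle\ge(1-2\nu)\phi\phi'\cos\Delta.$$
This proves (3.8).

The prescription is thus well defined and nonexpansive, and Lemma 2.3 extends it to $T\colon H\to H$. The case $t=0$ gives $T0=0$. Since $0\in\Omega\subset\ker P$ and $f\equiv1$ is orthogonal to $\ker P$, we have $p=0$.

Third, we compare the iterates with the points $z_t$. The algorithm reads $x_{k+1}=\Psi_kx_k$, where $\Psi_kx=\alpha_k\cdot1+(1-\alpha_k)U_kx$ is nonexpansive. Let $k=n_j+t\in I_j$. By (3.3), $\|T_{r_k}z_t-v_t\|\le r_k^2\phi_t$, and so
$$\|TT_{r_k}z_t-w_t\|\le r_k^2\phi_t.$$
Taylor's formula at $t+1$ gives
$$\|(1-\sigma)h_j(t)+\sigma h_j(t+1/\sigma)-h_j(t+1)\|\le\frac{1-\sigma}{2\sigma}\sup\|h_j''\|\le\frac{100}{\sigma\ell_j^2}.$$
By (a), $h_j(t+1)=d_j$ whenever $\alpha_k\ne0$. Hence $z_{t+1}=\alpha_kd_j+(1-\alpha_k)s_th_j(t+1)$. Since $|1-d_j|\le2^{-j}$, it follows that
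$$\|\Psi_kz_t-z_{t+1}\|\le2^{-j}\alpha_k+s_{t_*}\Big(\overline r_j^{\,2}\varphi_j(t)+\frac{100}{\sigma\ell_j^2}\Big).$$
By (a), (c) and Lemma 2.8, these errors have sum at most $2^{-j}+s_{t_*}/4$ over $I_j$. As $z_0=0$, we get
$$\|x_{n_j+t_*}-z_{t_*}\|\le\|x_{n_j}\|+2^{-j}+s_{t_*}/4.$$
Finally, $\|z_{t_*}\|=s_{t_*}\ge1-e^{-\alpha(I_j)}$. Therefore
$$\|x_{n_j}\|+\|x_{n_j+t_*}\|\ge\tfrac34\big(1-e^{-\alpha(I_j)}\big)-2^{-j}.$$
By (a), the right side has a positive lower limit, so $x_n\not\to0$. □

Theorems 3.1 and 3.4 combine to give an exact threshold. Call a positive sequence $\{s_n\}$ *doubling* if there is $Q\ge1$ such that $Q^{-1}\le s_k/s_n\le Q$ whenever $n\le k\le2n$.

**Theorem 3.5.** *Assume (C3), and let $\{r_n\},\{\beta_n\},\{\varepsilon_n\}\subset(0,1]$. Suppose that $r_{n+1}/r_n=1+O(1/n)$, that $\{\beta_n\}$ and $\{\varepsilon_n\}$ are doubling and tend to zero, and that $\inf n\beta_n>0$. Let $\mathcal A$ be the set of sequences $\{\alpha_n\}\subset[0,1]$ such that*
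$$\Big|\sum_{k=1}^n(\alpha_k-\beta_k)\Big|\le\varepsilon_n,\qquad n\ge1.$$
*Then Algorithm 1.1 solves every problem in $H$ for every $\{\alpha_n\}\in\mathcal A$ if and only if*

(i) *$\beta_n=o(r_n^2)$, in the case $2\le\dim H<\infty$;*

(ii) *$\beta_n+\varepsilon_n\sqrt{\beta_n}=o(r_n^2)$, in the case $\dim H=\infty$.*

*Proof.* The set $\mathcal A$ contains $\{\beta_n\}$, and all its members satisfy (C1). The sequence $\{r_n\}$ is also doubling. Let $Q$ be a common doubling constant of the three sequences.

First, we show that for each member of $\mathcal A$,
$$\text{(D}_2\text{) holds}\quad\Longleftrightarrow\quad\beta_n=o(r_n^2).\tag{3.9}$$
We have $\alpha(I)-\sum_I\beta_k\to0$ uniformly as $\min I\to\infty$, which gives the implication from right to left. Conversely, suppose that $r_n^2\le C\beta_n$ for infinitely many $n$. Choose $\gamma>0$ with $\gamma\le\inf n\beta_n$ and $Q^2C\gamma\le1$. For large such $n$, the interval $I=[n,n+\lfloor\gamma/\beta_n\rfloor)$ has $\sum_Ir_k^2\le1$ and $\sum_I\beta_k\ge\gamma/(2Q)$. So (D$_2$) fails.

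By Theorem 3.2, this proves (i), and also the necessity of $\beta_n=o(r_n^2)$ in (ii).

Second, assume the condition in (ii). Put
$$\eta_n=\big(\varepsilon_n\sqrt{\beta_n}\big)^{1/2}/r_n,\qquad\ell=\big\lceil\eta_n/\sqrt{\beta_n}\,\big\rceil.$$
Then $\eta_n\to0$ and $\ell^2\beta_n\to0$, and hence $\ell^2/n\to0$. For large $n$, every interval $I\subset W_{n,\ell}$ satisfies $\alpha(I)\le Q\beta_n|I|+2Q\varepsilon_n$. The three terms in (1.4) are therefore
$$O(\beta_n/r_n^2+\eta_n),\qquad O(\ell^2\beta_n+\varepsilon_n),\qquad O(\ell^2/n).$$
Thus $\theta_n\to0$, and Theorem 3.1 applies.

Third, suppose that $\beta_n=o(r_n^2)$, but that $r_n^2\le C\varepsilon_n\sqrt{\beta_n}$ along a sequence $\{n_j\}$. We may assume $n_{j+1}>2n_j$. Write $r,\beta,\varepsilon$ for the values at $n_j$. Choose $\gamma>0$ with
$$\gamma\le\inf n\beta_n,\qquad Q\gamma\le1,\qquad(4Q^4C+100/\sigma)\gamma\le1/4,$$
and put
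$$\ell_j=\beta^{-1/2},\qquad D_j=\Big\lfloor\frac\varepsilon{Q^2\beta}\Big\rfloor,\qquad N_j=\Big\lfloor\frac\gamma{\beta D_j}\Big\rfloor.$$
We have $\varepsilon/\sqrt\beta\ge r^2/(C\beta)\to\infty$ and $\beta D_j\to0$. After discarding finitely many $j$, it follows that
$$D_j\ge\max\Big\{\ell_j,\frac{\varepsilon}{2Q^2\beta}\Big\},\qquad\frac\gamma2\le\beta N_jD_j\le\gamma.$$
In particular, $I_j=[n_j,n_j+N_jD_j)\subset[n_j,2n_j)$.

Let $\alpha_k=\beta_k$ outside these intervals. Divide $I_j$ into $N_j$ blocks of length $D_j$. On each block, let $\alpha_k=0$ except at the last index, where $\alpha_k$ is the sum of the $\beta_i$ over the block. That sum is at most $QD_j\beta\le\varepsilon/Q$, which does not exceed $\varepsilon_k$ for any $k\in I_j$. Hence $\{\alpha_n\}\in\mathcal A$.

We check the hypotheses of Theorem 3.4. Condition (a) holds because $\gamma/(2Q)\le\alpha(I_j)\le Q\gamma$. Condition (b) holds because $\overline r_j\le Qr\to0$ and $\ell_j\underline r_j\ge r/(Q\sqrt\beta)\to\infty$. Since $N_j\le2Q^2\gamma/\varepsilon$,
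$$2N_j\ell_j\overline r_j^{\,2}+\frac{100N_jD_j}{\sigma\ell_j^2}\le\frac{4Q^4\gamma r^2}{\varepsilon\sqrt\beta}+\frac{100\gamma}\sigma\le\frac14,$$
which is (c). So some problem in $H$ is not solved. □

The threshold is attained by explicit weights that apply $f$ periodically on each dyadic block.

**Corollary 3.6.** *Assume (C3). Let $0\le c<a\le1$, $b\ge0$, $r_n=n^{-b}$ and $D_j=2^{\lfloor cj\rfloor}$. For $2^j\le n<2^{j+1}$, let $\alpha_n=2^{-aj}D_j$ if $D_j$ divides $n+1$, and $\alpha_n=0$ otherwise. Then Algorithm 1.1 solves every problem in $H$ if and only if*
$$2b<a\quad(2\le\dim H<\infty),\qquad\qquad2b<\min\{a,\ 3a/2-c\}\quad(\dim H=\infty).$$

*Proof.* These weights belong to $\mathcal A$ with $\beta_n=2^{-aj}$ and $\varepsilon_n=2^{-aj}D_j$ on $[2^j,2^{j+1})$. Theorem 3.5 gives sufficiency. The necessity of $2b<a$ follows from (3.9) and Theorem 3.2.

It remains to treat $3a/2-c\le2b<a$ in infinite dimension. Here $c>a/2$ and $b>0$. For large $j$, take $n_j=2^j$, $\ell_j=2^{aj/2}$ and $N_j=\lfloor\gamma2^{aj}/D_j\rfloor$, where $0<\gamma<1$. Then $\ell_j\le D_j$, and conditions (a) and (b) of Theorem 3.4 hold. The left side of (c) is at most $(4+100/\sigma)\gamma$, so (c) holds for small $\gamma$. □

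*Remark 3.7.* For these weights, (1.3) holds exactly when $mb<a-c$. When $c>0$, Corollary 3.6 gives a strictly larger range than (1.3) with $m=2$. Under (A5), Theorem 3.3 enlarges the range $b<a-c$ to $b<a$. These comparisons concern the parameter conditions only, since [9] treats the scheme (1.2) and a different class of mappings.

For general monotone bifunctions in infinite dimension, (C2) is sharp in the sense of Theorem 3.5 and Corollary 3.6. We do not claim that it is necessary for each individual pair of sequences $\{\alpha_n\}$, $\{r_n\}$.
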